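\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\NP}{\mathcal{NP}}

\title{An Exact Algorithm for Container Delivery Scheduling\\ with Split Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the container delivery scheduling problem of Collins, Letsios and Mihaylov, orders with due times are consolidated into as few containers as possible, subject to a bound on the storage and backlog cost of each container. Every order travels whole, and the problem is $\NP$-hard. We ask what happens when an order may be split among containers. The delivery times must still be chosen, and filling containers in due-time sequence may require $2m-1$ containers when $m$ suffice. Nevertheless, for linear storage and backlog costs, we solve the problem exactly in polynomial time. A dynamic program over nested solutions finds the optimum $m\le n$ for $n$ orders with $O(n^4m^2)$ arithmetic operations. It extends to all costs that are log-concave on each side of the due time, provided that deliveries are restricted to a given finite set of times containing the due times. Log-concavity is exactly the condition under which the nested structure that we use is always optimal. Divisibility alone does not make the problem easy: it remains $\NP$-hard for a fixed convex piecewise linear cost with three rates.
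\end{abstract}

\section{Introduction}

A supplier ships customer orders in containers to a distribution center. Each order has a due time. Goods that arrive before it must be stored, and goods that arrive after it are backlogged. Consolidating orders saves containers, but raises these inventory costs. Collins, Letsios and Mihaylov \cite{CLM} model this trade-off as the \emph{container delivery scheduling problem}, in which the inventory cost of every container is bounded. They prove that the problem is $\NP$-hard and give a 2-approximation algorithm. They also distinguish \emph{sequential} from \emph{nested} solutions, and suggest that nesting may lead to better algorithms.

Their model requires each order to travel in one container, and their hardness proof relies on this requirement. An order consisting of many pallets could, however, be delivered in parts. This raises the question studied here: \emph{is the problem hard only because orders travel whole, or is choosing the delivery times hard in itself?}

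More formally, order $i$ has a due time $d_i$ and a quantity $q_i$. A container, or \emph{bin}, that is delivered at time $\tau$ with an amount $x_i$ of each order $i$ costs $\sum_i x_i|d_i-\tau|$. The \emph{split-order problem} is to ship all quantities with the fewest bins of cost at most $B$. For fixed delivery times, feasibility is a linear program. The difficulty lies in selecting these times, because the room that an order takes up depends on the bin carrying it. A good solution may send an order past many other deliveries to a distant bin with spare budget.

We show that the split-order problem is solvable in polynomial time, and that nested solutions are the reason. Nesting does not by itself give a finite dynamic program, since a group of bins may begin and end at arbitrary fractions of two orders. Our main structural result is that, after one suitable bin is removed, the others fall into groups with \emph{only one} fractional end each. Such a group is described by a single number, namely how far it can reach.

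\paragraph{Related Work}
Covering points by stars of bounded total length was studied by Even et al.\ \cite{EGKRS} and Arkin et al.\ \cite{AHL}, and later by Gamlath and Grinberg \cite{GG}. Container delivery scheduling is the case of a line. Fixing the number of stars and minimizing the bound gives \emph{minimum-load $k$-facility location}. Ahmadian et al.\ \cite{ABFJSS} prove that this problem is strongly $\NP$-hard on a line and give a polynomial-time approximation scheme. Their scheme uncrosses a fractional assignment of the short connections and then applies dynamic programming. It is the closest algorithmic precedent for our work. These papers treat indivisible demands and give approximate solutions. We know of no earlier exact polynomial-time algorithm for divisible demands.

Carlsson and Devulapalli \cite{CD} divide a continuous demand among facilities at \emph{given} locations so as to minimize the maximum workload. For costs that are powers of the distance, they show that a multiplicatively weighted Voronoi diagram is optimal. Our uncrossing lemma is a one-dimensional counterpart of this fact. Its extension to other costs uses the classical monotone ratio property of log-concave functions \cite{Karlin}. Unlike \cite{CD}, we also optimize the locations.

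Decomposing a solution at points where no demand is split goes back at least to lot sizing with equal capacities \cite{FK}. See \cite{Tsidulko} for recent work on facility location with uniform capacities on paths. In those models a unit of demand uses the same capacity wherever it is served, which fails in ours. The sparsity of vertex solutions, and their rounding, are standard from scheduling on unrelated machines \cite{LST}.

\paragraph{Contributions and Paper Organization}
Section~\ref{sec:prelim} defines the problem for a general cost function, and proves it $\NP$-hard for one fixed convex cost (Theorem~\ref{thm:hard}). Section~\ref{sec:nested} studies a strong form of nesting, called noncrossing. With unrestricted delivery times, noncrossing optimal solutions always exist if and only if the cost is log-concave on each side (Theorem~\ref{thm:char}). That section also proves the decomposition described above.

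Section~\ref{sec:exact} presents the exact algorithm (Theorem~\ref{thm:main}). It applies to costs that are concave on each side, including linear ones, with unrestricted delivery times. It also applies to log-concave costs with a finite set of delivery times containing the due times. In both settings, it yields the exact trade-off between the number of bins and $B$. Section~\ref{sec:whole} returns to the cost of \cite{CLM}. It shows that keeping orders whole, or keeping bins sequential, can raise the optimum from $m$ to $2m-1$ and no further. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

An instance consists of $n$ orders with due times $d_1<\dots<d_n$ and quantities $q_i>0$, and a bound $B>0$. Orders with equal due times are merged. Deliveries take place at times in a set $\T$, which is either $\mathbb{R}$ or a finite set containing all due times. Several bins may be delivered at the same time. In computational statements, all input numbers are rational.

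A unit of order $i$ delivered at time $\tau$ costs $\delta_i(\tau)=f(d_i-\tau)$. Throughout, the \emph{cost function} $f:\mathbb{R}\to\mathbb{R}$ is continuous, zero at $0$, positive elsewhere, and nondecreasing in $|t|$ on each side of $0$. The \emph{standard cost} is $f(t)=|t|$. We call $f$ \emph{log-concave} if $\log f$ is concave on $(-\infty,0)$ and on $(0,\infty)$. Examples are linear costs with different storage and backlog rates, all costs that are concave on each side, and all powers $|t|^p$ with $p>0$.

A solution with $m$ bins specifies times $\mu_1,\dots,\mu_m\in\T$ and amounts $x_{ij}\ge0$ such that
\begin{equation}
\label{eq:lp}
\sum_{j}x_{ij}=q_i\quad\text{for each order }i,\qquad
\sum_{i}x_{ij}\delta_i(\mu_j)\le B\quad\text{for each bin }j.
\end{equation}
Let $m^*$ be the minimum number of bins. Delivering each order at its due time shows that $m^*\le n$. The problem of \cite{CLM} has the standard cost, $\T=\mathbb{R}$, and integer $q_i$ and $x_{ij}$, where $q_i$ counts the indivisible items due at $d_i$.

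Bin $j$ \emph{carries} the orders in $\cS_j=\{i:x_{ij}>0\}$. The \emph{support} is the bipartite graph joining each bin to the orders it carries. A solution is \emph{sequential} if its nonempty bins can be numbered so that $\max\cS_j\le\min\cS_{j+1}$. Two distinct bins $j,j'$ \emph{cross} if there are orders $i_1<i_2<i_3<i_4$ with $i_1,i_3\in\cS_j$ and $i_2,i_4\in\cS_{j'}$. A solution is \emph{noncrossing} if no two bins cross. In that case the due-time intervals of any two bins are contained one in the other, or share at most an endpoint. Up to shared endpoints, noncrossing solutions are thus nested in the sense of \cite{CLM}.

We first record two standard facts. Lemma~\ref{lem:times} restricts the delivery times, and Lemma~\ref{lem:forest} restricts the support. Theorem~\ref{thm:hard} then shows that some assumption on $f$ is needed for an efficient algorithm.

\begin{lemma}
\label{lem:times}
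If $f$ is concave on each side of $0$, then every bin can be moved to a due time without increasing its cost.
\end{lemma}
\begin{proof}
As a function of the delivery time, the cost of a bin is nonincreasing before $d_1$, nondecreasing after $d_n$, and concave on each interval $[d_i,d_{i+1}]$.
\end{proof}

\begin{lemma}
\label{lem:forest}
Fix the delivery times, and possibly fix some variables $x_{ij}$ to zero. Every vertex of the polytope \eqref{eq:lp} that minimizes the total cost has acyclic support. This holds for arbitrary nonnegative coefficients $\delta_i(\mu_j)$.
\end{lemma}
\begin{proof}
Suppose that the support has a cycle $j_1,i_1,j_2,\dots,j_p,i_p,j_{p+1}=j_1$. We find a nonzero change of the amounts on this cycle that preserves all quantities and affects the cost of at most one bin. If an edge $(i,j)$ of the cycle has zero cost, shift order $i$ between its two bins on the cycle. Otherwise, shift an amount $\alpha_l$ of order $i_l$ from $j_l$ to $j_{l+1}$, where $\alpha_1=1$ and
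$\alpha_l\delta_{i_l}(\mu_{j_l})=\alpha_{l-1}\delta_{i_{l-1}}(\mu_{j_l})$ for $2\le l\le p$. Only the cost of $j_1$ can change.

Small multiples of the change, of either sign, keep all amounts nonnegative. If a bin cost changes, then one sign gives a feasible solution of lower total cost. If none does, then both signs are feasible and the solution is not a vertex.
\end{proof}

\begin{theorem}
\label{thm:hard}
The split-order problem is $\NP$-hard for the fixed convex cost
\[
f(t)=\max\{|t|,\ 2|t|-4,\ 6|t|-26\},
\]
both when $\T=\mathbb{R}$ and when $\T$ is the set of due times.
\end{theorem}
\begin{proof}
We reduce from Partition. Given $N\ge2$ positive integers $w_1,\dots,w_N\le B$ with sum $2B$, the question is whether some subset has sum $B$. Set $w_0=B$ and
\[
\epsilon=\frac1{8N^2},\qquad e_j=j\epsilon,\qquad \rho=\frac{\epsilon}{8},\qquad
\theta=\frac{\rho}{7(N+1)},\qquad M=\frac{B}{6\theta}.
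\]
For $1\le j\le N$, we have $e_j\le1/16$ and $4e_j^2\le\epsilon/2$. The slope of $f$ changes from $1$ to $2$ at $t=4$, and from $2$ to $6$ at $t=11/2$.

\emph{Target orders.} We create orders $X_1,\dots,X_N,Y$. For the analysis, each has a unit price, and the \emph{value} of an amount is that amount times the price. Order $X_j$ is due at $4+e_j$, has price $\pi_j=6+2e_j$, and has quantity $w_j/\pi_j$. Order $Y$ is due at $5$, has price $\pi_Y=9-\epsilon/4$, and has quantity $B/\pi_Y$. The total value is $3B$. The costs per unit of value at time $\tau$ are
\[
\kappa_j(\tau)=\frac{f(4+e_j-\tau)}{\pi_j},\qquad \kappa_Y(\tau)=\frac{f(5-\tau)}{\pi_Y}.
\]
Let $\kappa$ be the minimum of these $N+1$ functions. It is 1-Lipschitz, because $f$ is 6-Lipschitz and all prices are at least $6$. At time $-1$ we have $\kappa_j=1<\kappa_Y$ for all $j$.

Consider $\tau=e_j+u$ with $0\le u\le\epsilon/2$. Then $\kappa_j(\tau)=(4-u)/(6+2e_j)\le2/3$. We claim that $\kappa_j(\tau)\le\kappa_l(\tau)$ for $1\le l\le N$. For $0\le e\le1/16$, the function $f(4+e-\tau)/(6+2e)$ decreases while $e\le\tau$ and increases afterwards, so only $l=j+1$ needs checking. Passing from $j$ to $j+1$ adds $2\epsilon-u$ to the numerator and $2\epsilon$ to the denominator. The ratio of these increments is at least $3/4>2/3$, which proves the claim. Moreover,
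\[
\pi_j\pi_Y\bigl(\kappa_Y(\tau)-\kappa_j(\tau)\bigr)=\epsilon-4e_j^2-(3+4e_j+\epsilon/4)u.
\]
This expression vanishes at some $u_j\in[\epsilon/8,\epsilon/3]$. Put $c_j=e_j+u_j$ and $c_0=-1$, and define the windows $W_j=[c_j-\rho,c_j+\rho]$ for $0\le j\le N$.

For $j\ge1$ we have $W_j\subseteq[e_j,e_j+\epsilon/2]$, so distinct windows are at least $4\rho$ apart. On such a window, $\kappa$ is the minimum of the linear functions $\kappa_j$ and $\kappa_Y$. The first is strictly smaller before $c_j$, and the second after $c_j$. Since $\kappa(e_j)=4/\pi_j$ and $\kappa(-1)=1$, the Lipschitz bound gives $1/2\le\kappa\le4/3$ on all windows.

\emph{Anchor orders.} Window $W_0$ receives one order of quantity $M$, due at $-1$. For $j\ge1$, put $c_j^\pm=c_j\pm\theta$. Window $W_j$ receives an order due at $c_j^+$ of quantity $(B-w_j\kappa(c_j^-))/(2\theta)$, and an order due at $c_j^-$ of quantity $(B-w_j\kappa(c_j^+))/(2\theta)$. Both quantities are at least $M$. This completes the instance, which has polynomial encoding length.

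Let $A_j(\tau)$ be the cost of delivering all anchors of $W_j$ at time $\tau$. We claim that
\begin{equation}
\label{eq:anchor}
A_j(\tau)+w_j\kappa(\tau)\ge B\qquad(\tau\in W_j),
\end{equation}
with equality exactly at the due times of these anchors. Equality at those times holds by construction. Between $c_j^-$ and $c_j^+$, the left side is concave with a proper break at $c_j$, so it exceeds $B$. Moving outwards from the anchors, $A_j$ grows at rate at least $M>B$, whereas $w_j\kappa$ changes at rate at most $B$. This proves the claim. We now show that $N+1$ bins suffice if and only if the Partition instance is solvable.

$\Longleftarrow$: Let $J\subseteq\{1,\dots,N\}$ satisfy $\sum_{j\in J}w_j=B$. Bin $j$ takes the anchors of $W_j$. If $j\in J$, it is delivered at $c_j^+$ and also takes value $w_j$ of $Y$. If $j\ge1$ and $j\notin J$, it is delivered at $c_j^-$ and also takes $X_j$. Bin $0$ is delivered at $-1$ and takes the orders $X_j$ with $j\in J$. Every bin costs exactly $B$ and is delivered at a due time.

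$\Longrightarrow$: Consider a solution with at most $N+1$ bins. If a window contains no delivery, its anchors cost at least $\min\{M\rho,2M(\rho-\theta)\}=M\rho>(N+1)B$, which is impossible. So each window $W_j$ contains exactly one delivery, say that of bin $j$.

Let $v_j$ be the target value in bin $j$. Let $z_j$ be the amount of the anchors of $W_j$ in other bins, and $y_j$ the amount of other anchors in bin $j$. Then $\sum_jy_j=\sum_jz_j=:Z$. The bound on bin $j$ and \eqref{eq:anchor} give
\begin{equation}
\label{eq:value}
\kappa(\mu_j)v_j\le B-A_j(\mu_j)+(\rho+\theta)z_j-4\rho y_j
\le w_j\kappa(\mu_j)+(\rho+\theta)z_j-4\rho y_j.
\end{equation}
Hence $v_j\le w_j+2(\rho+\theta)z_j-3\rho y_j$. Summing over $j$ gives $3B\le3B-(\rho-2\theta)Z$. Therefore $Z=0$, every $v_j$ equals $w_j$, and both inequalities in \eqref{eq:value} are tight. Thus each bin is delivered at an anchor due time, and carries only targets attaining the minimum $\kappa(\mu_j)$. Order $Y$ is the only such target at $c_j^+$, and is not such a target at $c_j^-$ or at $-1$. The numbers $w_j$ with $\mu_j=c_j^+$ therefore sum to the value of $Y$, which is $B$.
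\end{proof}

\section{Nested Solutions}
\label{sec:nested}

This section develops the structure behind the algorithm. Section~\ref{sec:uncross} determines the cost functions for which crossings can be avoided. Section~\ref{sec:peel} shows how a noncrossing solution decomposes when one bin is removed.

\subsection{Uncrossing}
\label{sec:uncross}

Lemma~\ref{lem:uncross} removes crossings and cycles simultaneously. Theorem~\ref{thm:char} shows that its hypothesis cannot be weakened.

\begin{lemma}
\label{lem:uncross}
Let $f$ be log-concave. For every solution, there is a noncrossing solution with acyclic support and the same delivery times.
\end{lemma}
\begin{proof}
Assume first that the instance is \emph{generic}: on each side of $0$, the function $f$ is strictly monotone and $\log f$ is strictly concave, and the delivery times differ from each other and from all due times. Choose a vertex of \eqref{eq:lp} of minimum total cost. Its support is acyclic by Lemma~\ref{lem:forest}.

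Consider two nonempty bins, an early one delivered at $\sigma$ and a late one delivered at $\tau>\sigma$. Let $\phi(t)=f(t-\tau)/f(t-\sigma)$. The increments of a strictly concave function over intervals of fixed length strictly decrease. Together with the monotonicity of $f$, this shows that $\phi$ is
\begin{itemize}
\item greater than $1$ and strictly increasing on $(-\infty,\sigma)$,
\item strictly decreasing on $(\sigma,\tau)$,
\item less than $1$ and strictly increasing on $(\tau,\infty)$.
\end{itemize}
Suppose that the early bin carries $i$, the late bin carries $i'$, and $\phi(d_i)<\phi(d_{i'})$. For a small $\alpha>0$, move an amount $\alpha/\delta_i(\sigma)$ of $i$ to the late bin, and an amount $\alpha/\delta_{i'}(\sigma)$ of $i'$ to the early bin. The cost of the early bin is unchanged. That of the late bin changes by $\alpha(\phi(d_i)-\phi(d_{i'}))<0$, contradicting minimality. Hence there is a threshold $\lambda$ such that $\phi\ge\lambda$ on the orders of the early bin and $\phi\le\lambda$ on those of the late bin.

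If $\lambda\ge1$, all orders of the early bin are due before $\tau$, where $\phi$ first increases and then decreases. Any order strictly between two of them has $\phi>\lambda$, so the late bin does not carry it. If $\lambda<1$, all orders of the late bin are due after $\sigma$, where $\phi$ first decreases and then increases. Any order strictly between two of them has $\phi<\lambda$, so the early bin does not carry it. In both cases the bins do not cross.

In general, replace $f$ by $f(t)|t|^\eta$ with $\eta>0$, and move each delivery time by at most $\eta$, ignoring $\T$, to obtain a generic instance. The given amounts are feasible for a bound $B_\eta$ that tends to $B$ as $\eta\to0$. The generic case provides a noncrossing solution $x^\eta$ with acyclic support and bound $B_\eta$. There are finitely many supports and the amounts are bounded. So, along some sequence $\eta\to0$, the support of $x^\eta$ is constant and $x^\eta$ converges. The limit satisfies \eqref{eq:lp} for the original cost and times. Its support is a subgraph of the constant support, so it has no crossing and no cycle.
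\end{proof}

\begin{theorem}
\label{thm:char}
Fix a cost function $f$ and let $\T=\mathbb{R}$. Every instance has a noncrossing optimal solution if and only if $f$ is log-concave.
\end{theorem}
\begin{proof}
Sufficiency is Lemma~\ref{lem:uncross}. For necessity, assume by symmetry that $\log f$ is not concave on $(0,\infty)$. By continuity it is not midpoint concave, so $f(t)^2<f(t-s)f(t+s)$ for some $t>s>0$. Take four orders due at $0,s,t,t+s$ with quantities $M,M,1,1$, and let $B=f(t)$. Two bins suffice: deliver orders $1,3$ at time $0$ and orders $2,4$ at time $s$.

Suppose that, for every $M$, there is a noncrossing solution with at most two bins. Some bin holds at least half of order $1$, and its delivery time tends to $0$ as $M\to\infty$. Likewise, some bin holds at least half of order $2$, and its time tends to $s$. These bins are distinct for large $M$. Along a subsequence, the amount of order $3$ in the second bin tends to some $\alpha\ge0$, and the amount of order $4$ in the first bin tends to some $\beta\ge0$. The two inventory bounds give
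\[
\beta f(t+s)\le\alpha f(t),\qquad \alpha f(t-s)\le\beta f(t).
\]
By the choice of $s$ and $t$, this forces $\alpha=\beta=0$. So, for some large $M$, the first bin carries orders $1,3$ and the second carries orders $2,4$. This is a crossing.
\end{proof}

\subsection{Removing a Bin}
\label{sec:peel}

Lemma~\ref{lem:peel} identifies a bin with the following property. Between any two of its orders, there is a boundary between consecutive orders that no other bin spans. Here $[u,v]$ denotes the range of orders $u,\dots,v$.

\begin{lemma}
\label{lem:peel}
Consider a noncrossing solution with acyclic support for the orders $h+1,\dots,r$. There is a bin $j^*$, carrying exactly the orders $p_1<\dots<p_s=r$, and there are indices
\[
h=g_0<p_1\le g_1<p_2\le\dots\le g_{s-1}<p_s,
\]
such that the orders of every other bin lie in one of the ranges $[g_{l-1}+1,p_l]$ with $1\le l\le s$, or $[p_l,g_l]$ with $1\le l<s$.
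\end{lemma}
\begin{proof}
Among the bins carrying $r$, let $j^*$ be one whose first order is smallest.

We first show that no bin $j\ne j^*$ carries orders $u,v$ with $u<p_l<v$. If $v<r$, then $u<p_l<v<r$ is a crossing. If $v=r$, then $p_1\le u$ by the choice of $j^*$. In this case $p_1=u$ gives a cycle through $u$ and $r$, while $p_1<u$ gives the crossing $p_1<u<p_l<r$. Hence every other bin lies within $[h+1,p_1]$ or within some $[p_l,p_{l+1}]$.

Fix $l<s$. Let $H$ be the subgraph of the support formed by the orders in $[p_l,p_{l+1}]$ and the bins other than $j^*$ lying within this range. Let $K$ be the component of $p_l$ in $H$, and let $g_l$ be its largest order. We have $g_l<p_{l+1}$, since a path from $p_l$ to $p_{l+1}$ in $H$ would close a cycle with $j^*$.

Suppose that a bin $j$ of $H$ carries orders $u\le g_l<v$. As $v\notin K$, neither $j$ nor $u$ belongs to $K$, so $p_l<u<g_l$. A path in $K$ from $p_l$ to $g_l$ avoids $u$. It therefore contains a bin $j'$ carrying orders $u',v'$ with $u'<u<v'\le g_l$. Then $u'<u<v'<v$ is a crossing of $j'$ and $j$. Thus every bin of $H$ lies within $[p_l,g_l]$ or within $[g_l+1,p_{l+1}]$.
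\end{proof}

\section{Exact Algorithm}
\label{sec:exact}

We now turn Lemma~\ref{lem:peel} into a dynamic program. Section~\ref{sec:description} describes the algorithm, Section~\ref{sec:reach} proves its recurrence, and Section~\ref{sec:optimality} derives the guarantees. Until Theorem~\ref{thm:main}, we assume that $f$ is log-concave and $\T$ is finite.

\subsection{Algorithm Description}
\label{sec:description}

Let $Q_0=0$ and $Q_i=q_1+\dots+q_i$. Lay the goods out on the \emph{quantity axis} $[0,Q_n]$, with order $i$ occupying $[Q_{i-1},Q_i]$. A segment of this axis defines a subinstance, in which the quantity of each order is the length of its overlap with the segment. Let $C_\tau(y,z)$ be the cost of delivering the segment $[y,z]$ at time $\tau$, with $C_\tau(y,z)=0$ if $z\le y$.

For $0\le h\le n$ and $k\ge0$, define the right and left \emph{reaches}
\begin{align*}
R(h,k)&=\max\{z\in[Q_h,Q_n]: [Q_h,z]\text{ can be shipped with at most $k$ bins}\},\\
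L(h,k)&=\min\{y\in[0,Q_h]: [y,Q_h]\text{ can be shipped with at most $k$ bins}\}.
\end{align*}
These extrema exist because there are finitely many choices of delivery times and the constraints \eqref{eq:lp} are closed. We have $R(h,0)=L(h,0)=Q_h$, and $m^*$ is the least $k$ with $R(0,k)=Q_n$. We call $[Q_h,R(h,k)]$ and $[L(h,k),Q_h]$ \emph{tiles} of \emph{weight} $k$. The algorithm builds each tile of weight $k$ from one new bin and from tiles of total weight at most $k-1$.

Two auxiliary tables record the cost left to the new bin when it is delivered at $\tau$. For $h<i$, placing one tile at each end of $[Q_h,Q_i]$ leaves the cost
\begin{equation}
\label{eq:E}
E_\tau(h,i,k)=\min_{0\le a\le k}C_\tau\bigl(R(h,a),L(i,k-a)\bigr).
\end{equation}
For $h\le i$, let $P_\tau(h,i,k)$ be the minimum of $\sum_{l=1}^sE_\tau(g_{l-1},g_l,k_l)$ over all chains $h=g_0<\dots<g_s=i$ and all nonnegative integers $k_l$ with sum at most $k$. Then $P_\tau(h,h,k)=0$. For $h<i$, separating the last term gives
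\begin{equation}
\label{eq:P}
P_\tau(h,i,k)=\min_{h\le g<i,\ 0\le c\le k}\bigl\{P_\tau(h,g,k-c)+E_\tau(g,i,c)\bigr\}.
\end{equation}
Algorithm~\ref{alg:exact} alternates between these tables and the reaches.

\begin{algorithm}[h]
\caption{Exact Algorithm for Split Orders}
\label{alg:exact}
\begin{algorithmic}[1]
\STATE Set $k=0$ and $R(h,0)=L(h,0)=Q_h$ for all $h$.
\WHILE{$R(0,k)<Q_n$}
\STATE Compute $E_\tau(h,i,k)$ for all $\tau\in\T$ and $h<i$ by \eqref{eq:E}.
\STATE Compute $P_\tau(h,i,k)$ for all $\tau\in\T$ and $h\le i$ by \eqref{eq:P}, in increasing order of $i$.
\STATE Set $k=k+1$.
\STATE Compute $R(h,k)$ and $L(h,k)$ for all $h$ by Lemma~\ref{lem:recurrence}.
\ENDWHILE
\STATE Return the solution obtained by backtracking from $R(0,k)$.
\end{algorithmic}
\end{algorithm}

\subsection{Reach Computation}
\label{sec:reach}

Lemma~\ref{lem:recurrence} expresses the reaches for $k$ bins through the tables for fewer bins.

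\begin{lemma}
\label{lem:recurrence}
For $k\ge1$, the reach $R(h,k)$ is the largest $z\in[Q_h,Q_n]$ such that
\begin{equation}
\label{eq:R}
P_\tau(h,g,k-1-c)+C_\tau\bigl(R(g,c),z\bigr)\le B
\end{equation}
for some $\tau\in\T$, $h\le g\le n$ and $0\le c<k$. Likewise, $L(h,k)$ is the smallest $y\in[0,Q_h]$ such that
\[
C_\tau\bigl(y,L(g,c)\bigr)+P_\tau(g,h,k-1-c)\le B
\]
for some $\tau\in\T$, $0\le g\le h$ and $0\le c<k$.
\end{lemma}
\begin{proof}
Reversing time preserves log-concavity and the definition of $P$. So it suffices to treat $R$.

Suppose that \eqref{eq:R} holds. Take the tiles attaining $P_\tau(h,g,k-1-c)$, together with the tile $[Q_g,R(g,c)]$. Their total weight is at most $k-1$, and the part of $[Q_h,z]$ that they leave uncovered costs at most $B$ at time $\tau$. One further bin ships this part. Discarding surplus goods does not increase any cost, so $z\le R(h,k)$.

Conversely, let $z=R(h,k)$. If $z=Q_h$, then \eqref{eq:R} holds with $g=h$ and $c=0$. Otherwise, choose $r>h$ with $Q_{r-1}<z\le Q_r$. By Lemma~\ref{lem:uncross}, the subinstance $[Q_h,z]$ has a noncrossing solution $x$ with acyclic support and at most $k$ bins. Apply Lemma~\ref{lem:peel}, and let $\tau$ be the delivery time of $j^*$. Assign every other bin to one range containing it. Let $a_l$ and $b_l$ be the numbers of bins assigned to $[g_{l-1}+1,p_l]$ and $[p_l,g_l]$, respectively. Let $\alpha_l$ and $\beta_l$ be the amounts of order $p_l$ in these two groups.

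The first group ships all of the orders $g_{l-1}+1,\dots,p_l-1$, since no other bin carries them. For $l<s$, the second group likewise ships all of $p_l+1,\dots,g_l$. Hence
\[
R(g_{l-1},a_l)\ge Q_{p_l-1}+\alpha_l\quad(l\le s),\qquad
L(g_l,b_l)\le Q_{p_l}-\beta_l\quad(l<s).
\]
For $l<s$, any gap between these two reaches lies inside order $p_l$. Its length is at most $q_{p_l}-\alpha_l-\beta_l=x_{p_lj^*}$, so
\[
E_\tau(g_{l-1},g_l,a_l+b_l)\le x_{p_lj^*}\,\delta_{p_l}(\tau).
\]
For the last order we have $z=Q_{r-1}+\alpha_s+x_{rj^*}$, so
\[
C_\tau\bigl(R(g_{s-1},a_s),z\bigr)\le x_{rj^*}\,\delta_r(\tau).
\]
The right sides of these $s$ inequalities sum to the cost of $j^*$, which is at most $B$. Also, $\sum_{l<s}(a_l+b_l)\le k-1-a_s$. Thus \eqref{eq:R} holds with $g=g_{s-1}$ and $c=a_s$.
\end{proof}

\subsection{Optimality and Running Time}
\label{sec:optimality}

Theorem~\ref{thm:main} is our main result. Corollary~\ref{cor:tradeoff} limits the number of split orders and solves the problem of minimizing $B$.

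\begin{theorem}
\label{thm:main}
A noncrossing solution of the split-order problem with the minimum number $m^*$ of bins can be computed in polynomial time in each of the following cases.
\begin{enumerate}
\item[(a)] The cost $f$ is log-concave, $\T$ is a finite set containing the due times, and the values $\delta_i(\tau)$ are given as rationals. The algorithm uses $O(|\T|\,n^3(m^*)^2)$ arithmetic operations.
\item[(b)] The cost $f$ is concave on each side of $0$, $\T=\mathbb{R}$, and the values $\delta_i(d_h)$ are given as rationals. The algorithm uses $O(n^4(m^*)^2)$ arithmetic operations. This case includes the standard cost.
\end{enumerate}
\end{theorem}
\begin{proof}
A positive concave function is log-concave, so Lemma~\ref{lem:times} reduces (b) to (a) with $|\T|=n$. Consider (a). By Lemma~\ref{lem:recurrence} and induction on $k$, Algorithm~\ref{alg:exact} computes the reaches correctly. It therefore stops at $k=m^*$.

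\emph{Operations.} One evaluation of $C_\tau$ takes $O(n)$ operations. Each iteration computes $O(|\T|n^2)$ entries of $E$ and $P$, with $O(nm^*)$ operations per entry. For the reaches, it considers $O(|\T|n^2m^*)$ tuples $(h,\tau,g,c)$. For each tuple, the left side of \eqref{eq:R} is nondecreasing and piecewise linear in $z$, with $O(n)$ pieces. A scan finds the largest feasible $z$, if any, with $O(n)$ operations. Summing over the $m^*$ iterations gives the stated bound.

\emph{Sizes of numbers.} Suppose that $Q_{r-1}<R(h,k)\le Q_r$ with $r>h$, and fix delivery times attaining this reach. Then $R(h,k)-Q_{r-1}$ is the optimum of a linear program. This program maximizes the shipped amount of order $r$, up to $q_r$, subject to shipping orders $h+1,\dots,r-1$ within the inventory bounds. It has $O(n^2)$ variables and its coefficients come from the input. Hence all reaches have encoding length bounded by one polynomial, regardless of the depth of the recursion. Each entry of $E$ is computed from two reaches and the input. Each entry of $P$ is a sum of at most $n$ entries of $E$. Each candidate reach is an endpoint of the axis or solves one linear equation in such numbers. All intermediate numbers thus have polynomial length.

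\emph{Backtracking.} Each reach of weight $k\ge1$ records one delivery time and a list of tiles of total weight at most $k-1$. Trim these tiles so that they have disjoint interiors and cover the same part of the segment to be shipped. Ship them recursively, and put the remainder in the new bin. At most $m^*$ bins are created. The bins of a trimmed tile are confined to a segment whose interior is avoided by the new bin and the other tiles. By induction, the solution is noncrossing.
\end{proof}

\begin{corollary}
\label{cor:tradeoff}
In both cases of Theorem~\ref{thm:main}, one can compute in polynomial time
\begin{enumerate}
\item[(a)] a noncrossing optimal solution that splits at most $m^*-1$ orders, and
\item[(b)] for every $m\ge1$, the smallest bound $B\ge0$ for which $m$ bins suffice.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), keep the computed delivery times, fix the variables outside the computed support to zero, and find a vertex of minimum total cost. It is noncrossing, and its support is a forest by Lemma~\ref{lem:forest}. This forest has at most $n+m^*-1$ edges, so at most $m^*-1$ orders have degree two or more.

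For (b), the answer is $0$ if $m\ge n$. Otherwise, it is the optimum of the linear program that minimizes $B$ subject to \eqref{eq:lp}, for the best choice of times from the finite set used in Theorem~\ref{thm:main}. It is therefore a rational whose encoding length has a known polynomial bound. Bisection with Theorem~\ref{thm:main}, followed by continued fraction rounding \cite{GLS}, finds it exactly.
\end{proof}

In particular, minimum-load $k$-facility location on a line is polynomially solvable when demands are divisible and facilities may be placed anywhere, with several allowed at one point.

\section{Whole Orders and Sequential Solutions}
\label{sec:whole}

This section compares the split optimum with the solutions of \cite{CLM}. We use the standard cost and $\T=\mathbb{R}$, and regard order $i$ as $q_i\in\mathbb{N}$ unit items. Let $\hat m$ be the optimum with whole items, and let $m_{\mathrm{seq}}$ be the optimum among sequential solutions with whole items.

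Theorem~\ref{thm:whole} follows by applying two known arguments to the split optimum: the schedule refinement of \cite{CLM} and the rounding of \cite{LST}. Two examples then show that its first part is tight.

\begin{theorem}
\label{thm:whole}
For the standard cost, $\T=\mathbb{R}$ and integer quantities, the following hold.
\begin{enumerate}
\item[(a)] $m^*\le\hat m\le m_{\mathrm{seq}}\le2m^*-1$.
\item[(b)] In time polynomial in the number of items, one can pack the items whole into $m^*$ bins, each of which costs at most $B$ after the removal of at most one item.
\end{enumerate}
\end{theorem}
\begin{proof}
In (a), only the last inequality needs proof. Assign each item to the nearest delivery time of an optimal split solution, breaking ties towards the earlier time. This gives at most $m^*$ consecutive groups, of total cost at most $m^*B$.

Consider a group with time $\tau$ and cost $\Gamma$. While its remaining items due by $\tau$ cost more than $B$ at $\tau$, remove their shortest prefix costing more than $B$. Deliver this prefix at its last due time. It then costs at most $B$, because its last item is free and the others cost no more than at $\tau$. Treat the items due after $\tau$ symmetrically. Each side is left with cost at most $B$. Deliver these remainders at $\tau$, using two bins only if together they cost more than $B$.

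If the group uses $1+e$ bins with $e\ge1$, then $\Gamma>eB$. Summing over the groups shows that there are fewer than $m^*$ extra bins. The resulting solution is sequential.

For (b), keep the times computed by Theorem~\ref{thm:main}, write \eqref{eq:lp} with one equation per item, and apply Lemma~\ref{lem:forest}. Root each tree of the support at a bin. Every split item has a child bin, and we put the whole item there. Each bin receives at most one split item, namely its parent.
\end{proof}

\paragraph{Example: whole orders}
For $m\ge2$, take $2m-1$ unit items with consecutive due times $m$ apart, and let $B=m-1$. No two whole items fit in one bin, so $\hat m=2m-1$. With splitting, let bin $j\in\{1,\dots,m\}$ carry item $2j-1$ and be delivered at its due time. Add a fraction $(j-1)/m$ of the preceding item and a fraction $(m-j)/m$ of the following item. Each bin costs $m-1$, and all items are shipped. By Theorem~\ref{thm:whole}(a), $m^*=m$.

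\paragraph{Example: sequential solutions}
For $m\ge2$, we construct an instance with $m^*=\hat m=m$ in which every sequential solution needs at least $2m-1$ bins, even with splitting. Set
\[
N=3m,\qquad K=mN,\qquad \Lambda=2(N+2),\qquad \gamma=\Lambda^K,\qquad B=(N+1)\gamma.
\]
There are $m$ \emph{heavy} orders of quantity $4mB$, due at $0,\dots,m-1$. For $1\le k\le K$, the $k$-th \emph{light} order has quantity $\Lambda^{K-k}$ and is due at $-\Lambda^k$. Deliver bin $j$ at time $j-1$, with the heavy order due then and the light orders $(j-1)N+1,\dots,jN$. Its cost is at most $N\gamma+(m-1)\gamma/(\Lambda-1)\le B$. Thus $\hat m\le m$.

In a solution with at most $2m-1$ bins, each heavy order is carried by some bin at distance less than $1/2$. Otherwise that order alone would cost at least $2mB$. So at least $m$ distinct bins carry heavy orders, and $m^*=\hat m=m$.

Delivering all of the $k$-th light order at time $\tau$ costs $\gamma|1+\tau/\Lambda^k|$. This is at least $\gamma(1-2/\Lambda)=B/(N+2)$ unless $2/\Lambda<-\tau/\Lambda^k<2$, which holds for at most one $k$. Hence the fractions of light orders in any bin sum to at most $N+3$. Since $(m-1)(N+3)<K$, at least $m$ bins carry light orders. In a sequential solution, at most one bin carries both kinds of order. It therefore has at least $2m-1$ bins.

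\section{Concluding Remarks}
\label{sec:conclusion}

With linear inventory costs, the hardness of container delivery scheduling comes from keeping orders whole. Once orders may be split, delivery times and container contents can be optimized together in polynomial time, and fewer orders need to be split than there are containers. Nested solutions attain this optimum, whereas sequential solutions can miss it by a factor approaching two. The split optimum is also an efficiently computable lower bound for the original problem.

Several questions remain. Theorem~\ref{thm:char} characterizes the costs for which noncrossing solutions are always optimal, but it does not classify computational complexity. We prove hardness for only one cost that is not log-concave, and only in the weak sense. The case of a single rate increase, such as $\max\{|t|,2|t|-1\}$, is left open. For log-concave costs that are not concave on each side, such as $t^2$, our algorithm needs a finite set of delivery times. Finally, it would be useful to reduce the running time, and to know whether an exact algorithm exists when containers also have a volume limit.

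\appendix
\section{Nomenclature}

\begin{center}
\begin{tabular}{ll}
\toprule
Name & Description\\
\midrule
\multicolumn{2}{l}{\bf Model (Section~\ref{sec:prelim})}\\
$d_i$, $q_i$ & Due time and quantity of order $i$.\\
$f$, $\delta_i(\tau)$ & Cost function, and unit cost $f(d_i-\tau)$.\\
$B$, $\T$ & Bound on the cost of a bin, and admissible delivery times.\\
$\mu_j$, $\cS_j$ & Time of bin $j$, and orders that it carries.\\
$x_{ij}$ & Amount of order $i$ in bin $j$.\\
$m^*$ & Optimum with split orders.\\
\midrule
\multicolumn{2}{l}{\bf Exact Algorithm (Section~\ref{sec:exact})}\\
$Q_i$ & Total quantity of the first $i$ orders.\\
$C_\tau(y,z)$ & Cost of the segment $[y,z]$ at time $\tau$.\\
$R(h,k)$, $L(h,k)$ & Right and left reach of $k$ bins from $Q_h$.\\
$E_\tau(h,i,k)$ & Least cost left in $[Q_h,Q_i]$ by two end tiles of total weight $k$.\\
$P_\tau(h,i,k)$ & Least cost left by a chain of such pairs, of weight at most $k$.\\
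\midrule
\multicolumn{2}{l}{\bf Comparison (Section~\ref{sec:whole})}\\
$\hat m$ & Optimum with whole items.\\
$m_{\mathrm{seq}}$ & Sequential optimum with whole items.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
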